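# Smoothing Prox-regular Manifolds in Hilbert Space: the Sharp Factor √2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much prox-regularity is lost when a submanifold of a separable Hilbert space is made $C^2$. Every $r$-prox-regular $C^1$-submanifold can be approximated in the $C^1$ sense by $r'$-prox-regular $C^2$-submanifolds, for any $r'<r/\sqrt2$. Any $r'<r$ is allowed if the dimension or the codimension is finite. In an infinite-dimensional space the factor $\sqrt2$ is optimal: we construct an $r$-prox-regular submanifold which, for any $r'>r/\sqrt2$, is not a Hausdorff limit of closed sets whose square distance function is $C^2$ on their open $r'$-enlargement. Both results come from a sharp approximation theorem for mappings with Lipschitz derivative between separable Hilbert spaces.

**Keywords** Prox-regularity · Positive reach · Distance function · Smooth approximation · Hilbert submanifold

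**Mathematics Subject Classification (2020)** 49J52 · 46T20 · 58B10

## 1 Introduction

A closed subset $S$ of a Hilbert space is $r$-prox-regular exactly when $d_S^2$ has a locally Lipschitz gradient on $\{d_S<r\}$ (see [2, 14], and [6] in finite dimension). Nacry and Thibault [12] described this property through the semiconvexity of $d_S$. They also showed that the level sets of $d_S$ in the tube are prox-regular $C^1$-submanifolds, with explicit constants. These results bound second derivatives without providing them, whereas a continuous second fundamental form or a $C^1$ metric projection requires more regularity. One is thus led to ask whether a small perturbation of a prox-regular submanifold makes it $C^2$, and how much of the constant $r$ survives.

In Euclidean spaces the loss is arbitrarily small, as proved by Dal Poz Kouřimská, Lieutier and Wintraecken [4]. Their proof uses convolution, which does not yield Fréchet smoothness in infinite dimension. There, the Lasry–Lions regularization [10] stops at $C^{1,1}$, and uniformly continuous second derivatives are in general out of reach [13, 19]. Smooth or analytic approximation with control of the first derivative is available [7, 11, 18], and so is smooth approximation of convex functions on bounded subsets of a separable Hilbert space [5, 8]. None of this controls the second derivative of a vector-valued mapping, and hence the curvature in higher codimension.

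This paper answers the question in separable Hilbert spaces. Every constant below $r/\sqrt2$ can be kept, and every constant below $r$ if the dimension or the codimension is finite (Theorem 3). In general no constant above $r/\sqrt2$ can be kept, even if one only asks for a Hausdorff-close set with a $C^2$ square distance function (Theorem 4). In particular, the theorem of [4] fails in infinite dimension. To our knowledge, neither this failure nor the existence of any universal factor was known.

Section 2 contains the preliminaries. Section 3 smooths mappings with Lipschitz derivative at the cost of a factor $\sqrt2$, and Section 4 proves that this factor is optimal. Section 5 deduces the results on prox-regular sets.

## 2 Notation and Preliminaries

The letters $\mathcal H,X,Y$ denote separable real Hilbert spaces. Open and closed balls are written $B(x,r)$ and $B[x,r]$. For a nonempty closed set $S$, we write $d_S$ for its distance function, $P_S$ for its metric projection where this is single-valued, and $U_r(S):=\{d_S<r\}$. The Hausdorff distance is denoted by haus. The classes $C^k$ are understood in the Fréchet sense.

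### 2.1 Mappings with Lipschitz Derivative

For a $C^1$ mapping $F$ from an open convex subset of $X$ into $Y$, we set
$$\|F\|_1:=\sup_x\big(\|F(x)\|+\|DF(x)\|\big),\qquad [F]:=\operatorname{Lip}(DF).$$
The norm of a symmetric bilinear mapping $B:X\times X\to Y$ equals $\sup_{\|v\|=1}\|B(v,v)\|$. Consequently, $[F]\le L$ if and only if
$$\|F(x')-F(x)-DF(x)(x'-x)\|\le \tfrac L2\|x'-x\|^2\quad\text{for all }x,x'.\tag{1}$$
To see this, compose with a unit functional, restrict to a finite-dimensional affine subspace and mollify. We call a $C^1$ mapping $F$ *scalarly $C^2$* if $\langle F,y\rangle$ is $C^2$ for each $y\in Y$.

**Lemma 1** *For each $\eta>0$ there is $\mu\in]0,1[$ with the following property. If $F:B(0,s)\to Y$ satisfies $F(0)=0$, $DF(0)=0$ and $[F]\le L$, then there is $\tilde F:X\to Y$ with $[\tilde F]\le(1+\eta)L$ which equals $F$ on $B(0,\mu s)$ and vanishes outside $B(0,s/2)$.*

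*Proof* Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,\infty[$. For $\theta\in]0,1[$, the function $\chi(x):=\chi_0(\theta\log(2\|x\|/s))$ satisfies $\|D^j\chi(x)\|\le C\theta\|x\|^{-j}$ for $j=1,2$. Since $\|F(x)\|\le L\|x\|^2/2$ and $\|DF(x)\|\le L\|x\|$, the mapping $\chi F$ is suitable for small $\theta$. □

Given an open cover of a set $A\subset X$, cover $A$ by countably many balls $B(x_j,s_j)$ such that each $B[x_j,2s_j]$ lies in a member of the cover. Take smooth radial functions $\chi_j$ with values in $[0,1]$, equal to $1$ on the first ball and supported in the second. The functions $\psi_j:=\chi_j\prod_{k<j}(1-\chi_k)$ form a locally finite partition of unity near $A$, and each has bounded first and second derivatives. We call it a *standard partition of unity*.

We also need Stegall's variational principle [17]: if $f$ is bounded and continuous on a closed ball of a Hilbert space, there are arbitrarily small vectors $p$ such that $f+\langle p,\cdot\rangle$ attains its maximum on that ball.

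### 2.2 Prox-regular Sets and Manifolds

Let $r\in]0,\infty[$ and let $N(S;x)$ be the proximal normal cone. A nonempty closed set $S\subset\mathcal H$ is *$r$-prox-regular* when
$$\langle \xi,x'-x\rangle\le\frac{\|\xi\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ \xi\in N(S;x).\tag{2}$$
We use the following facts (see [2, 14] and [12, Proposition 1]). The set $S$ is $r$-prox-regular if and only if $d_S$ is $C^1$ on $U_r(S)\setminus S$. In that case $P_S$ is locally Lipschitz on $U_r(S)$, where $\nabla d_S^2=2(I-P_S)$. Moreover, $P_S(x+\xi)=x$ for $\xi\in N(S;x)$ with $\|\xi\|<r$, and all Fréchet normals are proximal.

An *$r$-prox-regular manifold* is an $r$-prox-regular set $M$ which is a $C^1$-submanifold without boundary. Let $\mathcal N_x$ be the orthogonal projection onto $(T_xM)^\perp$. By the facts above, a nonempty closed $C^1$-submanifold $M$ is $r$-prox-regular if and only if
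$$\|\mathcal N_x(x'-x)\|\le\frac1{2r}\|x'-x\|^2\quad\text{for all }x,x'\in M.\tag{3}$$
The next three lemmas are of a known type. We prove them in the form needed later.

**Lemma 2** *Let $M$ be an $r$-prox-regular manifold, $\theta\in]0,1/2]$ and $\delta:=\theta/8$. Let $\mathcal H=X\oplus Y$ be an orthogonal decomposition and let $p=(a,b)\in M$ satisfy $\|P_{T_pM}-P_X\|\le\delta$. Then $M\cap\big(B(a,\delta r)\times B(b,\delta r)\big)$ is the graph of a $C^1$ mapping $F:B(a,\delta r)\to Y$ with $\|DF\|\le\theta$ and $[F]\le(1+\theta)/r$.*

*Proof* We may take $r=1$. Let $\Omega$ be the set of $u\in B(a,\delta)$ for which there is $x=(u,y)\in M$ such that $\|y-b\|<\delta$ and $T_xM$ is the graph of an operator $A:X\to Y$ with $\|A\|<\theta$. We have $a\in\Omega$, with $\|A\|\le2\delta$. For any such $x$ and any $x'=(u',y')\in M$, inequality (3) gives
$$\|y'-y-A(u'-u)\|\le\tfrac12\sqrt{1+\theta^2}\,\|x'-x\|^2 .$$
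Taking $u'=u$, we see that $x$ is the only point of $M$ above $u$ in the cylinder. Put $F(u):=y$. By the inverse function theorem, $\Omega$ is open and $F$ is $C^1$. The same inequality and (1) show that $DF$ is locally Lipschitz with constant $(1+\theta^2)^{3/2}\le1+\theta$.

Suppose that $u\in B(a,\delta)$ and $[a,u[\,\subset\Omega$. On this segment, $\|DF\|\le2\delta+\frac32\delta\le\theta/2$ and $\|F-b\|\le\delta/2$, and both $F$ and $DF$ have limits at $u$. Since $M$ is closed and its tangent spaces vary continuously, $u\in\Omega$. Hence $\Omega=B(a,\delta)$. □

**Lemma 3** *Let $M,M_j$ be $r$-prox-regular manifolds with $\operatorname{haus}(M_j,M)\to0$. If $p_j\in M_j$ tends to $p\in M$, then $\|P_{T_{p_j}M_j}-P_{T_pM}\|\to0$.*

*Proof* Take $r=1$, and write $P_j,P$ for the two projections. Let $v\in T_{p_j}M_j$ be a unit vector and $0<t<1/16$. By Lemma 2, $d_{M_j}(p_j+tv)\le t^2$. So $d_M(p+tv)\le t^2+o(1)$, uniformly in $v$, and (3) gives $t\|(I-P)v\|\le3t^2+o(1)$. As $t$ is arbitrary, $\|(I-P)P_j\|\to0$. Symmetrically $\|(I-P_j)P\|\to0$. We conclude from $P-P_j=P(I-P_j)-(I-P)P_j$. □

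The last lemma goes back to Poly and Raby [15]. For Hilbert spaces see [3] and the work of Salas [16], which shows that smoothness of $d_S^2$ is there a weaker property than smoothness of $S$.

**Lemma 4** *Let $S\subset\mathcal H$ be nonempty and closed.*

*(a) If $S$ is an $r$-prox-regular $C^2$-submanifold, then $d_S^2$ is $C^2$ on $U_r(S)$.*

*(b) If $d_S^2$ is $C^2$ on $U_r(S)$, then $S$ is an $r$-prox-regular manifold, and the mappings $F$ given by Lemma 2 are scalarly $C^2$.*

*Proof* In case (b), $S$ is $r$-prox-regular and $P_S$ is a $C^1$ retraction. Following Cartan [1], place the origin at a point of $S$ and let $A:=DP_S(0)$, so that $A^2=A$. The mapping $\alpha:=AP_S+(I-A)(I-P_S)$ satisfies $D\alpha(0)=I$ and $\alpha\circ P_S=A\circ\alpha$. Thus $S$ is a $C^1$-submanifold.

In both cases, take $F$ as in Lemma 2. On the open set where $\|y\|^2+\|DF(u)^*y\|^2<r^2$, define
$$Z(u,y):=\big(u-DF(u)^*y,\ F(u)+y\big).$$
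This is a bijection onto the open set $\{z\in U_r(S):P_S(z)\in\operatorname{gph}F\}$, with inverse $z\mapsto\big(P_XP_S(z),P_Y(z-P_S(z))\big)$. Both mappings are locally Lipschitz. If one of them is $C^1$, its derivative is bounded below and has dense range, so the other is $C^1$ as well. In case (a), $Z$ is $C^1$, hence so is $P_S$. In case (b), $Z^{-1}$ is $C^1$. Hence $u\mapsto DF(u)^*y$ is $C^1$ for small $y$, and then for all $y$. □

## 3 Smoothing of Mappings with Lipschitz Derivative

Put $\kappa:=1$ if $X$ or $Y$ has finite dimension, and $\kappa:=\sqrt2$ otherwise. Until Theorem 1 we assume $\dim X=\infty$ and fix an orthonormal basis $(e_i)_{i\ge1}$. Let $X_n:=\operatorname{span}(e_1,\dots,e_n)$, and let $Q_n$ be the orthogonal projection onto $X_n^\perp$. If $\dim Y=\infty$, let $\Pi_n$ be the projection onto the span of the first $n$ vectors of an orthonormal basis of $Y$. Otherwise put $\Pi_n:=I$ for all $n\ge0$.

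**Definition 1** A $C^1$ mapping $F:X\to Y$ is *directionally $C^2$* if $DF:X\to\mathcal L(X,Y)$ is locally Lipschitz and Gâteaux differentiable, and $x\mapsto D^2F(x)(v,\cdot)\in\mathcal L(X,Y)$ is continuous for each $v\in X$. Its *defect* is
$$\omega_F(x):=\limsup_{x'\to x}\|D^2F(x')-D^2F(x)\|.$$

Such an $F$ is $C^2$ exactly when $\omega_F\equiv0$. The class is stable under multiplication by $C^2$ functions and under composition on the right with $C^2$ mappings, and the usual differentiation rules hold.

**Lemma 5** *Let $F:X\to Y$ satisfy $[F]<\infty$, and let $\varepsilon>0$.*

*(a) There is a directionally $C^2$ mapping $G$ with $[G]\le[F]$ and $\|G-F\|_1\le\varepsilon$.*

*(b) Let $(\psi_j)$ be a standard partition of unity on $X$. There are $\delta_j>0$ such that, for any directionally $C^2$ mappings $G_j$ with $\|G_j-F\|_1\le\delta_j$, the mapping $G:=\sum_j\psi_jG_j$ satisfies*
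$$\|G-F\|_1\le\varepsilon,\qquad \Big\|D^2G-\sum_j\psi_jD^2G_j\Big\|\le\varepsilon,\qquad\omega_G\le\sum_j\psi_j\omega_{G_j}.$$

*Proof* (a) Let $\xi:=\sum_i\sigma_i\xi_ie_i$, where $\sigma_i>0$ and the $\xi_i$ are independent with a common even smooth density supported in $[-1,1]$. Put $G(x):=\mathbb E F(x+\xi)$. Then $[G]\le[F]$, and $\|G-F\|_1\le\varepsilon$ if $\sum\sigma_i^2$ is small. Differentiating the $i$th density shows that $DG$ has a norm-continuous partial derivative along $e_i$. So, for finitely supported $v$, the derivative $\partial_vDG$ exists, is continuous, is linear in $v$, and is bounded by $[F]\|v\|$. These properties pass to all $v$ by uniform convergence.

(b) Since $\sum D\psi_j=0$ and $\sum D^2\psi_j=0$, we have
$$\Big(D^2G-\sum\psi_jD^2G_j\Big)(v,v)=\sum\big(2D\psi_j(v)\,D(G_j-F)(v)+D^2\psi_j(v,v)(G_j-F)\big).$$
The right side is norm-continuous in $x$. It is uniformly small, as is $\|G-F\|_1$, when the $\delta_j$ are small enough. All three assertions follow. □

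We now introduce an operator that reduces the defect. It uses a cut-off of the coordinates according to the size of their tail, a device due to Moulis [11]. The exponential profile chosen below is what gives the sharp constant.

Fix $\eta\in]0,1/10]$. Take a smooth function $\tau$ on $[0,\infty[$ with $\tau=0$ near $0$, $0\le\tau'\le1$, and $\tau(s)=s-\eta$ for large $s$. Then $g:=e^{-\tau}$ satisfies $g(s),|g'(s)|\le e^{\eta-s}$, and $e^sg''(s)$ is bounded. For $u\in X$ put
$$s_i:=\|Q_{i-1}u\|^2,\qquad h(u):=\sum_iu_ig(s_i)e_i,\qquad\zeta(u):=\sum_iu_ig'(s_i)e_i .$$
Given an integer $n\ge0$ and $\rho>0$, set $k(x):=\rho\,h(Q_nx/\rho)$. For $R:X\to Y$, define
$$TR(x):=\frac1\eta R\big(x-(1-\eta)k(x)\big)-\frac{1-\eta}\eta R\big(x-k(x)\big).\tag{4}$$

**Lemma 6** *There are constants $C_\eta\ge1$ and $c_\eta>0$, independent of $n$ and $\rho$, with the following property. Let $R$ be directionally $C^2$ with $[R]<\infty$. Then $TR$ is directionally $C^2$ and, the suprema being taken over $x'\in B[x,\rho]$:*

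*(a) $\|TR-R\|_1\le C_\eta(\rho+\rho^2)[R]$ and $\|D^2TR(x)\|\le C_\eta\sup\|D^2R(x')\|$;*

*(b) $\|D^2TR(x)(v,\cdot)\|\le C_\eta\sup\|D^2R(x')(v,\cdot)\|$ for $v\in X_n$;*

*(c) $\omega_{TR}(x)\le\eta\sup\omega_R(x')$;*

*(d) there is a continuous $y:X\to Y$ such that*
$$\big\|D^2TR(x)(w,w)-\|w\|^2y(x)\big\|\le2\eta[R]\,\|w\|^2$$
*whenever $m\ge n$, $\|Q_mx\|<c_\eta\rho$ and $w\in X_m^\perp$. Each $y(x)$ is the average over a segment of $D^2R(\cdot)(k_1,k_2)$, for some $k_1,k_2\in X_n^\perp$ with $\|k_1\|\|k_2\|\le e^{2\eta}$.*

*Proof* Since $u_i^2=s_i-s_{i+1}$, we have $\sum_iu_i^2e^{-\beta s_i}\le\int_0^\infty e^{-\beta s}ds=1/\beta$ for $\beta>0$. In particular,
$$\|h(u)\|\le e^\eta/\sqrt2<1,\qquad\|\zeta(u)\|\le e^\eta/\sqrt2 .\tag{5}$$
As $g=1$ near $0$, the sum $u-h(u)=\sum u_i(1-g(s_i))e_i$ is locally finite. So $h$ is smooth and $I-Dk(x)$ has finite rank. With $\ell_i:=\langle Q_{i-1}u,v\rangle$, we compute
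$$\begin{aligned}(Dh(u)v)_i&=v_ig(s_i)+2u_ig'(s_i)\ell_i,\\ (D^2h(u)(v,v))_i&=4v_ig'(s_i)\ell_i+4u_ig''(s_i)\ell_i^2+2u_ig'(s_i)\|Q_{i-1}v\|^2.\end{aligned}\tag{6}$$
Since $|\ell_i|\le\sqrt{s_i}\|v\|$, the summation bound with $\beta=1$ shows that $Dh$ and $D^2h$ are bounded. Hence $\|k\|\le\rho$, $\|Dk\|\le C$ and $\|D^2k\|\le C/\rho$, where $C$ denotes constants depending only on $\eta$.

Write $a:=x-(1-\eta)k(x)$ and $b:=x-k(x)$, so that $a-b=\eta k(x)$. The chain rule gives
$$D^2TR=\frac1\eta D^2R(a)(Da\,\cdot,Da\,\cdot)-\frac{1-\eta}\eta D^2R(b)(Db\,\cdot,Db\,\cdot)-\frac{1-\eta}\eta\big(DR(a)-DR(b)\big)D^2k.\tag{7}$$

(a) The second estimate follows from (7). The operator $T$ fixes affine mappings, so to prove the first estimate at $x$ we may assume $R(x)=0$ and $DR(x)=0$. Then $\|R\|\le[R]\rho^2/2$ and $\|DR\|\le[R]\rho$ on $B[x,\rho]$, and (4) gives the claim.

(b) For $v\in X_n$ we have $Dk\,v=0$ and $D^2k(v,\cdot)=0$. It suffices to insert this in (7).

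(c) The last term of (7) is norm-continuous, and so are $Da$ and $Db$. If $K$ has finite rank, then $z\mapsto D^2R(z)(K\cdot,\cdot)$ is norm-continuous. Since $Db(x)$ and $Da(x)-\eta I$ have finite rank, we get $\omega_{TR}(x)\le\eta^{-1}\eta^2\omega_R(a)$.

(d) Let $u:=Q_nx/\rho$ and suppose $\|Q_mu\|<c\le1$, where $g=1$ on $[0,c^2]$. For $w\in X_m^\perp$, the formulas (6) reduce to
$$Dk(x)w=w+2\langle u,w\rangle\zeta(u),\qquad\rho D^2k(x)(w,w)=2\|w\|^2\zeta(u)+4\langle u,w\rangle^2\sum_iu_ig''(s_i)e_i,$$
and $|\langle u,w\rangle|\le c\|w\|$. Define
$$y(x):=-\frac{1-\eta}\eta\big(DR(a)-DR(b)\big)\frac{2\zeta(u)}\rho=-(1-\eta)\int_0^1D^2R\big(b+t\eta k(x)\big)\Big(k(x),\frac{2\zeta(u)}\rho\Big)dt .$$
By (7), the vector $D^2TR(x)(w,w)$ differs from $\eta D^2R(a)(w,w)+\|w\|^2y(x)$ by at most $Cc[R]\|w\|^2$. We take $c=c_\eta$ so small that $Cc\le\eta$. The last assertion follows from (5). □

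The operator $T$ multiplies second derivatives by a large constant. The next lemma confines this damage to a block of coordinates, which can be placed beyond any prescribed locally bounded index.

**Lemma 7** *Let $F$ be directionally $C^2$ with $[F]\le1$. Let $\varepsilon>0$ and let $n:X\to\mathbb N$ be locally bounded. There are a directionally $C^2$ mapping $G$ and a locally bounded integer-valued function $m\ge n$ such that*
$$\|G-F\|_1\le\varepsilon,\qquad[G]\le3C_\eta+3,\qquad\omega_G\le2\eta,$$
*and such that for each $x$ there is $y\in(\Pi_{m(x)}-\Pi_{n(x)})Y$ with $\|y\|\le3$ and*
$$\big\|D^2G(x)(v+w,v+w)-\|w\|^2y\big\|\le(\kappa e^{2\eta}+11\eta)\|v+w\|^2\quad\text{for }v\in X_{n(x)},\ w\in X_{m(x)}^\perp.\tag{8}$$

*Proof* Fix $x_0\in X$ and an integer $n_0$ that bounds $n(\cdot)$ near $x_0$. Put $B:=D^2F(x_0)$, $\Pi:=\Pi_{n_0}$, and
$$q(x):=\tfrac12B(x,x)-\tfrac12\Pi B(Q_{n_0}x,Q_{n_0}x),\qquad R:=F-q .$$
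Then $[R]\le3$ and $\omega_R=\omega_F\le2$. For $v\in X_{n_0}$ we have $D^2R(x)(v,\cdot)=(D^2F(x)-B)(v,\cdot)$. So there is $s>0$ such that, on $B(x_0,2s)$,
$$n(\cdot)\le n_0\quad\text{and}\quad\|D^2R(\cdot)(v,\cdot)\|\le\eta\|v\|/C_\eta\quad\text{for all }v\in X_{n_0}.$$
Let $G_0:=q+TR$, where $T$ has parameters $n_0$ and $\rho<s$. By Lemma 6, $[G_0]\le2+3C_\eta$, $\omega_{G_0}\le2\eta$, and $\|G_0-F\|_1\to0$ as $\rho\to0$.

On $X_{n_0}^\perp\times X_{n_0}^\perp$ we have $D^2R=D^2F-(I-\Pi)B$. The mapping $y_0$ of Lemma 6(d) therefore satisfies
$$\|y_0\|\le2e^{2\eta}\le3,\qquad\|\Pi y_0\|\le e^{2\eta}.$$
Let $x\in B(x_0,s)$, and let $m\ge n_0$ be so large that
$$\|Q_mx\|<c_\eta\rho,\qquad\|(I-\Pi_m)y_0(x)\|<\eta,\qquad2\big\|\Pi B|_{X_{n_0}\times X_m^\perp}\big\|<\eta.\tag{9}$$
The last condition holds for large $m$ because $X_{n_0}$ and $\Pi Y$ have finite dimension. Take $v\in X_{n_0}$ and $w\in X_m^\perp$ with $\|v+w\|=1$. We have
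$$D^2q(v+w,v+w)=(I-\Pi)B(v+w,v+w)+\Pi B(v,v)+2\Pi B(v,w).$$
By Lemma 6(b) and (d),
$$\|D^2TR(x)(v,v+2w)\|\le2\eta,\qquad\big\|D^2TR(x)(w,w)-\|w\|^2y_0(x)\big\|\le6\eta.$$
Hence $D^2G_0(x)(v+w,v+w)-\|w\|^2(\Pi_m-\Pi)y_0(x)$ lies within $10\eta$ of
$$(I-\Pi)B(v+w,v+w)+\Pi\big(B(v,v)+\|w\|^2y_0(x)\big).$$
These two summands are orthogonal and have norm at most $e^{2\eta}$. The first vanishes if $\dim Y<\infty$. Thus
$$\big\|D^2G_0(x)(v+w,v+w)-\|w\|^2(\Pi_m-\Pi)y_0(x)\big\|\le\kappa e^{2\eta}+10\eta.\tag{10}$$

The balls $B(x_0,s)$ do not depend on $\rho$. Take a standard partition of unity $(\psi_j)$ subordinate to them, and denote the corresponding objects by $n_j,\rho_j,G_j,y_j$. Choose the $\rho_j$ so small that Lemma 5(b) applies with $\min\{\varepsilon,\eta\}$. Then $G:=\sum\psi_jG_j$ has the first three properties.

Near a given point $\bar x$, only finitely many $\psi_j$ are nonzero. A single $m$ satisfies (9) for all these $j$ at $\bar x$, hence on a neighborhood of $\bar x$. For $x$ in this neighborhood, (10) gives (8) with this $m$ and with
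$$y:=\sum_j\psi_j(x)(\Pi_m-\Pi_{n_j})y_j(x).$$
Here we use that $n_j\ge n(x)$ whenever $\psi_j(x)\ne0$. The least integer $m(x)\ge n(x)$ for which a suitable $y$ exists is therefore locally bounded. □

A small defect can be removed at a proportional cost.

**Lemma 8** *There is an absolute constant $C_0$ with the following property. Let $F$ be directionally $C^2$ with $[F]<\infty$ and $\omega_F<\delta$ everywhere. For each $\varepsilon>0$ there is a $C^2$ mapping $G$ with $\|G-F\|_1\le\varepsilon$ and $[G-F]\le C_0\delta$.*

*Proof* Given $x_0$, let $q(x):=\frac12D^2F(x_0)(x,x)$ and $R:=F-q$. Then $\|D^2R\|\le\delta$ on some ball $B(x_0,2s)$. Apply Lemma 6 with $\eta=1/10$, $n=0$ and $\rho<s$. The mapping $q+TR$ has defect at most $\delta/10$. On $B(x_0,s)$, its second derivative is within $(C_{1/10}+1)\delta$ of $D^2F$.

Gluing these mappings by Lemma 5(b), we obtain a directionally $C^2$ mapping $F_1$ with
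$$\|F_1-F\|_1\le\varepsilon/2,\qquad[F_1-F]\le(C_{1/10}+2)\delta,\qquad\omega_{F_1}<\delta/2.$$
Repeat this step with $(F_1,\delta/2,\varepsilon/2)$, and so on. The resulting sequences $F_j$, $DF_j$ and $D^2F_j$ converge uniformly. The limit $G$ has zero defect, so it is $C^2$. We may take $C_0:=2(C_{1/10}+2)$. □

**Theorem 1** *Let $X,Y$ be separable Hilbert spaces and let $F:X\to Y$ have an $L$-Lipschitz derivative. For every $\varepsilon>0$ there is a $C^2$ mapping $G:X\to Y$ such that*
$$\|G-F\|_1\le\varepsilon\quad\text{and}\quad\sup_x\|D^2G(x)\|\le\kappa L+\varepsilon,$$
*where $\kappa=1$ if $X$ or $Y$ has finite dimension, and $\kappa=\sqrt2$ otherwise.*

*Proof* If $\dim X<\infty$, convolution suffices. Otherwise, by scaling and Lemma 5(a), we may assume that $L=1$ and that $F$ is directionally $C^2$. Fix $\eta\in]0,1/10]$ and an integer $J\ge1$. Starting from $n_0\equiv0$, apply Lemma 7 to $F$, $\varepsilon/2$ and $n_{j-1}$ to get $G_j$ and $n_j:=m$, for $j=1,\dots,J$. The average $\bar G:=J^{-1}\sum_jG_j$ satisfies $\|\bar G-F\|_1\le\varepsilon/2$ and $\omega_{\bar G}\le2\eta$.

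Fix $x$ and a unit vector $v$. Write $n_j$ for $n_j(x)$, and let $y_j$ be the vector in (8) for $G_j$. Put $v_j:=(Q_{n_{j-1}}-Q_{n_j})v$. Applying (8) to $v-v_j$ gives
$$\big\|D^2G_j(x)(v,v)-\|Q_{n_j}v\|^2y_j\big\|\le\kappa e^{2\eta}+11\eta+2(3C_\eta+3)\|v_j\|.$$
The $v_j$ are orthogonal components of $v$, so $\sum\|v_j\|\le\sqrt J$. The $y_j$ are pairwise orthogonal, so $\big\|\sum\|Q_{n_j}v\|^2y_j\big\|\le3\sqrt J$. Therefore
$$[\bar G]\le\kappa e^{2\eta}+11\eta+(6C_\eta+9)/\sqrt J .$$
Lemma 8 gives a $C^2$ mapping $G$ with $\|G-\bar G\|_1\le\varepsilon/2$ and $[G]\le[\bar G]+3C_0\eta$. We conclude by taking first $\eta$ small and then $J$ large. □

## 4 Optimality of the Factor √2

The obstruction combines two effects. Mixed second derivatives bound the trace of a scalar Hessian on each of infinitely many finite-dimensional blocks. Continuity of that Hessian then prevents the approximation from following a function whose Hessian keeps changing with the scale. Testing Fréchet smoothness along remote coordinates is a classical idea (see [9, 19]).

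**Proposition 1** *Let $X,Y$ be infinite-dimensional and $1\le K<\sqrt2$. There is $F:X\to Y$ with $[F]\le1$, $F(0)=0$ and $DF(0)=0$, vanishing outside $B(0,1)$, which is not a uniform limit on $B(0,1)$ of scalarly $C^2$ mappings $G:B(0,1)\to Y$ with $[G]\le K$.*

*Proof* Choose $\eta>0$ with $K':=K(1+3\eta)<\sqrt2$, and a power of two $d\ge\eta^{-2}$. The rows of a Hadamard matrix give an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$ whose coordinates are all $\pm d^{-1/2}$.

**Step 1. The model mapping.** Let $A$ be a smooth periodic curve in the convex hull of the projections $u_j\otimes u_j$ which passes through each of them. For $\theta>0$ define $\varphi:\mathbb R^d\to\mathbb R$ by $\varphi(0):=0$ and
$$\varphi(w):=\big\langle A(\theta\log\|w\|)w,w\big\rangle-\tfrac12\|w\|^2 .$$
For small $\theta$, this function is $C^{1,1}$, and $D^2\varphi(w)$ is within $\eta$ of $2A(\theta\log\|w\|)-I$ for $w\ne0$. Moreover, for each $j$,
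$$\varphi(\pm\delta u_j)=\delta^2/2\quad\text{for some arbitrarily small }\delta>0.\tag{11}$$

Identify $X$ with $\mathbb R^d\oplus\ell_2(\mathbb R^d)$ and $Y$ with $\mathbb R\oplus\ell_2(\mathbb R^d)$. Write $w=(w^i)_{i\ge1}$ for elements of $\ell_2(\mathbb R^d)$, and $\odot$ for the coordinatewise product in $\mathbb R^d$. Set
$$F_0(t,w):=\Big(\tfrac12\|t\|^2+\sum_i\varphi(w^i),\ (t\odot w^i)_i\Big).$$
This mapping is $C^1$, and we claim that $[F_0]\le1+2\eta$.

For $v,z\in\mathbb R^d$, split $z$ into its components along and orthogonal to $u_j$. Since $\|v\odot u_j\|=d^{-1/2}\|v\|$, this gives
$$\|v\odot z\|^2\le\|v\|^2\big(\|z\|^2-\langle z,u_j\rangle^2+2\eta\|z\|^2\big).$$
By averaging, $\langle z,u_j\rangle^2$ may be replaced by $\langle A(s)z,z\rangle$ for any $s$.

Consider a line in $X$ whose base point and direction $(v,z)$ are finitely supported. Except at finitely many points, the second derivative of $F_0$ along this line is within $\eta\|z\|^2$ of
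$$\big(\|v\|^2+a-b,\ 2(v\odot z^i)_i\big),\qquad a:=\sum_i\langle A_iz^i,z^i\rangle\ge0,\quad b:=\|z\|^2-a\ge0,$$
where the $A_i$ are values of $A$. The square norm of this vector is at most
$$(\|v\|^2+a-b)^2+4\|v\|^2b+8\eta\|v\|^2\|z\|^2\le(1+2\eta)(\|v\|^2+\|z\|^2)^2 .$$
So (1) holds with $L=1+2\eta$ along these lines, and everywhere by density. The claim is proved.

**Step 2. A bound on traces.** Fix $\beta$ with $2\sqrt{K'^2-1}-1<\beta<1$, which is possible because $K'<\sqrt2$. Suppose that $G$ is scalarly $C^2$ on $\Omega:=B(0,\sqrt d+2)$, with $[G]\le K'$ and $\|G-F_0\|\le\varepsilon$ there. We show that this is impossible for small $\varepsilon$.

Since $[G-F_0]\le4$, inequality (1) with increments of length $\sqrt\varepsilon$ gives $\|DG-DF_0\|\le4\sqrt\varepsilon$ on $[0,1]^d\times B[0,1]$. For $\|w\|\le1$, define a symmetric bilinear mapping $B_w:X\times X\to Y$ by
$$\langle B_w,y\rangle:=\int_{[0,1]^d}D^2\langle G,y\rangle(t,w)\,dt\qquad(y\in Y).$$
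Its norm is at most $K'$. Let $b_w$ be its first (real) component.

Let $f$ be the $l$th coordinate vector of the variable $t$, and $e$ the $l$th coordinate vector of the block $w^i$. Integrating in $t_l$ expresses $B_w(f,\cdot)$ as an average of $DG|_{t_l=1}-DG|_{t_l=0}$. Comparison with $F_0$ yields
$$\|B_w(f,f)-(1,0)\|\le8\sqrt\varepsilon,\qquad\|B_w(f,e)\|\ge1-8\sqrt\varepsilon .$$
The parallelogram law, applied to $B_w(f\pm e,f\pm e)$, gives
$$\|B_w(f,f)+B_w(e,e)\|^2+4\|B_w(f,e)\|^2\le4K'^2 .$$
For small $\varepsilon$ we deduce $b_w(e,e)\le\beta$, for all $w$, $i$ and $l$. So the trace of $b_w$ on each block is at most $\beta d$. Denoting by $u_j^i$ the copy of $u_j$ in the $i$th block, we obtain:
$$\text{for all }w\text{ and }i\text{ there is }j\text{ with }b_w(u_j^i,u_j^i)\le\beta.\tag{12}$$

**Step 3. The contradiction.** Let $\bar g(w)$ be the first component of $\int_{[0,1]^d}G(t,w)\,dt$. This function is $C^2$, and its Hessian is the restriction of $b_w$ to $\ell_2(\mathbb R^d)$. The first component of $\int_{[0,1]^d}(F_0-G)(t,w)\,dt$ is
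$$\gamma(w)=\frac d6+\sum_i\varphi(w^i)-\bar g(w),$$
and $|\gamma|\le\varepsilon$. Put $c:=(1-\beta)/4$ and assume $3\varepsilon<c$. By Stegall's principle, there is $p$ with $\|p\|\le\varepsilon$ such that $\gamma-c\|\cdot\|^2+\langle p,\cdot\rangle$ attains its maximum on $B[0,1]$ at some $\bar w$. Comparison with the value at $0$ shows that $\|\bar w\|<1$.

For all sufficiently small $z$, maximality and Taylor's formula give
$$\begin{aligned}\gamma(\bar w+z)+\gamma(\bar w-z)-2\gamma(\bar w)&\le2c\|z\|^2,\\ \bar g(\bar w+z)+\bar g(\bar w-z)-2\bar g(\bar w)&\le b_{\bar w}(z,z)+c\|z\|^2 .\end{aligned}$$
One index $j$ satisfies (12) at $\bar w$ for infinitely many $i$. Fix a small $\delta$ as in (11), and add the two inequalities for $z=\delta u_j^i$. For these $i$ we get
$$\varphi(\bar w^i+\delta u_j)+\varphi(\bar w^i-\delta u_j)-2\varphi(\bar w^i)\le(\beta+3c)\delta^2 .$$
Since $\bar w^i\to0$, the left side tends to $\delta^2$. This contradicts $\beta+3c<1$.

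Finally, Lemma 1 gives a mapping $F_1$ with $[F_1]\le1+3\eta$ which equals $F_0$ on $\Omega$ and vanishes outside some ball $B(0,s)\supset\Omega$. The mapping $F(x):=F_1(sx)/(s^2(1+3\eta))$ has the required properties. □

**Theorem 2** *Let $X,Y$ be infinite-dimensional separable Hilbert spaces. There is a $1$-Lipschitz mapping $F:X\to Y$ with bounded support and $[F]\le1$ having the following property. For every $K<\sqrt2$ there are arbitrarily small balls $B(a,s)$, with $F(a)=0$ and $DF(a)=0$, on which $F$ is not a uniform limit of scalarly $C^2$ mappings $G$ with $[G]\le K$. In particular, the factor $\sqrt2$ in Theorem 1 is optimal.*

*Proof* Let $F_k$ be given by Proposition 1 for a sequence $K_k\uparrow\sqrt2$. Take an orthonormal sequence $(a_k)$ and $s_k:=2^{-k-1}$. The balls $B(a_k,s_k)$ are uniformly separated, and $F(x):=\sum_ks_k^2F_k((x-a_k)/s_k)$ is suitable. □

## 5 Smoothing of Prox-regular Sets

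Applying Theorem 1 chart after chart would lose a factor $\sqrt2$ at every overlap. We therefore use that procedure only to obtain a $C^2$ parameter space. On this space the local approximations can be averaged all at once.

**Lemma 9** *Let $M$ be a $1$-prox-regular manifold. There are a $C^2$-submanifold $\Sigma\subset\mathcal H$ and a homeomorphism $\iota:\Sigma\to M$ such that $\iota$ and $\iota^{-1}$ are $2$-Lipschitz, and $\iota$ is locally the restriction of a $C^{1,1}$ diffeomorphism of $\mathcal H$.*

*Proof* Let $(p_n)$ be dense in $M$ and put $s:=1/200$. We construct diffeomorphisms $\Theta_n$ of $\mathcal H$, starting from $\Theta_0=I$, such that
$$[\Theta_n]<\infty,\qquad\sup\|\Theta_n-I\|<s/2,\qquad\operatorname{Lip}(\Theta_n-I)<1/10,\tag{13}$$
and such that $\Theta_n(M)$ is $C^2$ near $\Theta_n(x)$ for all $x\in M\cap\bigcup_{k\le n}B(p_k,3s)$.

Assume that $\Theta_{n-1}$ is given. Place the origin at $p_n$ and put $X:=T_{p_n}M$, $Y:=X^\perp$. Lemma 2 with $\theta=1/2$ represents $M$ near $p_n$ as the graph of a mapping $F$ over $B(0,1/16)$. The mapping $u\mapsto P_X\Theta_{n-1}(u,F(u))$ differs from the identity by a $\frac12$-Lipschitz mapping of norm less than $s/2$. It therefore has a $C^{1,1}$ inverse on $B(0,10s)$. Thus, inside $B(p_n,6s)$, the set $\Theta_{n-1}(M)$ coincides with the graph of a mapping $F_n$. After a cut-off, we may assume that $F_n$ is defined on $X$ and $[F_n]<\infty$.

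Let $\chi$ be a finite product of smooth radial cut-offs which equals $1$ on $B(p_n,4s)\setminus\bigcup_{k<n}B[p_k,5s/2]$, and which vanishes on $\bigcup_{k<n}B(p_k,2s)$ and outside $B(p_n,5s)$. Let $G$ be a $C^2$ approximation of $F_n$ given by Theorem 1, and put
$$\Lambda(z):=z+\chi(z)(G-F_n)(P_Xz),\qquad\Theta_n:=\Lambda\circ\Theta_{n-1}.$$
If $\|G-F_n\|_1$ is small, (13) holds. The mapping $\Lambda$ is $C^2$ near every point where $\Theta_{n-1}(M)$ is $C^2$, so the smoothness already obtained is preserved. If $x\in M\cap B(p_n,3s)$ lies in no earlier ball $B(p_k,3s)$, then $\chi=1$ near $\Theta_{n-1}(x)$. Hence $\Theta_n(M)$ is the graph of $G$ near $\Theta_n(x)$. This completes the induction.

On $B(p_k,s)$ we have $\Theta_n=\Theta_k$ for all $n\ge k$. So $\Theta:=\lim\Theta_n$ exists near $M$, and we take $\Sigma:=\Theta(M)$ and $\iota:=(\Theta|_M)^{-1}$. □

**Theorem 3** *Let $M$ be an $r$-prox-regular manifold in a separable Hilbert space. Let $0<r'<r/\sqrt2$ and $\varepsilon>0$. There are an $r'$-prox-regular $C^2$-submanifold $M'$ and a $C^1$ diffeomorphism $\Phi:M\to M'$ such that*
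$$\sup_{x\in M}\|\Phi(x)-x\|\le\varepsilon\quad\text{and}\quad\operatorname{Lip}(\Phi-I)\le\varepsilon.$$
*In particular, $|d_{M'}-d_M|\le\varepsilon$ and $d_{M'}^2$ is $C^2$ on $U_{r'}(M')$. If $M$ has finite dimension or finite codimension at each point, the same holds for every $r'\in]0,r[$.*

*Proof* We may take $r=1$. Let $\kappa:=1$ under the last assumption and $\kappa:=\sqrt2$ otherwise. Choose $\eta\in]0,1/10]$ with $(\kappa+7\eta)(1+\eta)^2<1/r'$, and take $\Sigma,\iota$ from Lemma 9.

For $z\in\Sigma$ and a unit vector $v\in T_z\Sigma$, choose a $C^2$ curve $c$ in $\Sigma$ with $c(0)=z$, $c'(0)=v$ and $c''(0)\perp T_z\Sigma$. The vector $c''(0)$ is a value of the second fundamental form of $\Sigma$, so it is bounded locally in $z$, uniformly in $v$. For a mapping $g$ on $\Sigma$, we write $g',g''$ for the derivatives of $g\circ c$ at $0$. All estimates below are uniform in $v$. Note that $1/2\le\|\iota'\|\le2$.

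**Step 1. Local approximation.** We claim that each $z_0\in\Sigma$ has a neighborhood $V$ and a constant $C_V$ with the following property. For every $\delta>0$ there is a $C^2$ mapping $g:V\to\mathcal H$ such that, on $V$,
$$\|g-\iota\|+\|g'-\iota'\|\le\delta,\qquad\|g''\|\le C_V,\qquad\|\mathcal N_{\iota(z)}g''\|\le(\kappa+6\eta)\|\iota'\|^2.\tag{14}$$

Place the origin at $\iota(z_0)$, and put $X:=T_0M$, $Y:=X^\perp$. Choose a $C^2$ parametrization $\alpha$ of $\Sigma$ by a ball of $X$ such that $\alpha(0)=z_0$ and the derivative of $f:=\iota\circ\alpha$ at $0$ is the inclusion of $X$. The mapping $f=(f_X,f_Y)$ is $C^{1,1}$ near $0$, and $f_Y=F\circ f_X$ with $F$ as in Lemma 2. Since $DF(0)=0$ and $\theta$ is arbitrary in that lemma, $[f_Y]\le1+\eta$ on a small ball.

Apply Lemma 1 and Theorem 1 separately to $f_X-I$ and to $f_Y$. On a fixed smaller ball, $f$ is then a $\|\cdot\|_1$-limit of $C^2$ mappings $\tilde f$ with $\|D^2\tilde f\|\le C$ and $\|P_YD^2\tilde f\|\le\kappa+5\eta$. Here $C$ does not depend on the accuracy. For $g:=\tilde f\circ\alpha^{-1}$ and $\gamma:=\alpha^{-1}\circ c$, we have
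$$g''=D^2\tilde f(\gamma',\gamma')+D\tilde f\,\gamma'',$$
where $\gamma',\gamma''$ are bounded for $z$ near $z_0$. Since $\mathcal N_{\iota(z)}Df=0$, it follows that
$$\|\mathcal N_{\iota(z)}g''\|\le\big(\kappa+5\eta+C\|\mathcal N_{\iota(z)}-P_Y\|\big)\|\gamma'\|^2+\|D\tilde f-Df\|\,\|\gamma''\|.$$
As $z\to z_0$, we have $\mathcal N_{\iota(z)}\to P_Y$ and $\|\gamma'\|/\|\iota'\|\to1$. We obtain (14) by choosing first $V$ and then $\tilde f$.

**Step 2. Averaging.** Pass to a locally finite refinement of the cover by the sets $V$. There is then a continuous function $C(\cdot)\ge1$ on $\Sigma$ with $C(\cdot)\ge C_V$ on each member $V$. Refine again so that $C(\cdot)$ and $c''(0)$ are bounded on each member. Take a standard partition of unity $(\psi_j)$ subordinate to this cover, so that each $\psi_j'$ and $\psi_j''$ is bounded. Let $g_j$ satisfy (14) with $\delta=\delta_j$, and put $\sigma:=\sum\psi_jg_j$. Then $\sigma$ is $C^2$, and
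$$\begin{aligned}\sigma'-\iota'&=\sum\big(\psi_j(g_j'-\iota')+\psi_j'(g_j-\iota)\big),\\ \sigma''-\sum\psi_jg_j''&=\sum\big(2\psi_j'(g_j'-\iota')+\psi_j''(g_j-\iota)\big).\end{aligned}$$
Given a small $\lambda>0$, choose the $\delta_j$ so that these two vectors, and also $\sigma-\iota$, have norm at most $\lambda/C(z)$ at each $z$.

Then $\sigma$ is an immersion and $\|\sigma''\|\le2C(z)$. The orthogonal projection $\tilde{\mathcal N}_z$ onto the normal space of $\sigma$ satisfies $\|\tilde{\mathcal N}_z-\mathcal N_{\iota(z)}\|\le c_0\lambda/C(z)$, with an absolute constant $c_0$. Hence, for small $\lambda$,
$$\|\tilde{\mathcal N}_z\sigma''\|\le(\kappa+6\eta)\|\iota'\|^2+(1+2c_0)\lambda\le(\kappa+7\eta)\|\sigma'\|^2.\tag{15}$$

**Step 3. Prox-regularity.** Let $\Phi:=\sigma\circ\iota^{-1}$. Then $\|\Phi-I\|\le\lambda$, and $\|D\Phi-I\|\le2\lambda$ on tangent spaces. By Lemma 2, points $x,x'\in M$ with $\|x'-x\|<\eta/8$ are joined in $M$ by a $C^1$ curve of length at most $(1+\eta)\|x'-x\|$. Treating near and distant pairs separately, we get $\operatorname{Lip}(\Phi-I)\le16\lambda/\eta$. For small $\lambda$, the mapping $\Phi$ is thus a bi-Lipschitz embedding, and $M':=\Phi(M)=\sigma(\Sigma)$ is a closed $C^2$-submanifold.

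By (15), the second fundamental form $\mathrm{II}$ of $M'$ has norm at most $\kappa':=\kappa+7\eta$. Let $\gamma:[0,\ell]\to M'$ be a $C^1$ curve of unit speed, and let $\mathcal N(t)$ be the normal projection of $M'$ at $\gamma(t)$. The derivative $\mathcal N'(t)$ exchanges the tangent and normal spaces, with blocks $-\mathrm{II}(\gamma',\cdot)$ and its adjoint. So $\|\mathcal N'(t)\|\le\kappa'$, and
$$\|\mathcal N(0)(\gamma(\ell)-\gamma(0))\|\le\int_0^\ell\|(\mathcal N(0)-\mathcal N(t))\gamma'(t)\|\,dt\le\kappa'\ell^2/2 .$$

Let $\Delta$ be the norm of the component of $\Phi(x')-\Phi(x)$ normal to $M'$ at $\Phi(x)$. If $\|x'-x\|<\eta/8$, the last estimate gives
$$\Delta\le\tfrac12\kappa'(1+\eta)^2(1+2\lambda)^2\|x'-x\|^2.$$
If $\|x'-x\|\ge\eta/8$, inequality (3) for $M$ gives
$$\Delta\le\tfrac12\|x'-x\|^2+c_0\lambda\|x'-x\|+2\lambda.$$
For small $\lambda$, both bounds are at most $\|\Phi(x')-\Phi(x)\|^2/(2r')$, uniformly in $x,x'$. By (3), $M'$ is $r'$-prox-regular. The assertion on $d_{M'}^2$ is Lemma 4(a). □

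The next theorem shows that the threshold $r/\sqrt2$ cannot be raised, even under a much weaker notion of approximation.

**Theorem 4** *Let $\mathcal H$ be an infinite-dimensional separable Hilbert space and $r>0$. There is an $r$-prox-regular manifold $M\subset\mathcal H$, which coincides with a closed subspace outside a bounded set, with the following property. For every $r'>r/\sqrt2$ there is $\varepsilon>0$ such that no closed set $S$ with $\operatorname{haus}(S,M)\le\varepsilon$ has $d_S^2$ of class $C^2$ on $U_{r'}(S)$. In particular, no $r'$-prox-regular $C^2$-submanifold lies within Hausdorff distance $\varepsilon$ of $M$.*

*Proof* Take $r=1$. Write $\mathcal H=X\oplus Y$ with both summands infinite-dimensional, and let $M$ be the graph of the mapping $F$ of Theorem 2. Inequality (1) implies (3), so $M$ is $1$-prox-regular.

It suffices to treat $r'\in]1/\sqrt2,1]$. Suppose that $\operatorname{haus}(S_j,M)\to0$ and that $d_{S_j}^2$ is $C^2$ on $U_{r'}(S_j)$. By Lemma 4(b), each $S_j$ is an $r'$-prox-regular manifold. Choose $\theta\in]0,1/2]$ with $K:=(1+\theta)/r'<\sqrt2$. Let $B(a,s)$ be a ball given by Theorem 2 for this $K$, with $s<\theta r'/16$.

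Pick $p_j\in S_j$ tending to $(a,0)$. By Lemma 3, $T_{p_j}S_j$ tends to $T_{(a,0)}M=X$. By Lemmas 2 and 4(b), for large $j$ the set $S_j$ contains the graph of a scalarly $C^2$ mapping $G_j:B(a,s)\to Y$ with $[G_j]\le K$. Since $F$ is $1$-Lipschitz, $\|G_j-F\|\le2\operatorname{haus}(S_j,M)\to0$ on $B(a,s)$. This contradicts Theorem 2. The last assertion follows from Lemma 4(a). □

The loss disappears if the set may be thickened into a body, and this holds for all prox-regular sets. The proof combines the description of $d_S$ in [12] with the Lasry–Lions envelope [10]. It uses only the scalar case of Theorem 1, which is close to the smoothing of convex functions in [5, 8] and for which we claim no novelty.

**Proposition 2** *Let $S\ne\mathcal H$ be an $r$-prox-regular subset of a separable Hilbert space. Let $0<r'<r$ and $\varepsilon>0$. There is an $r'$-prox-regular set $S'$ with $S\subset S'\subset U_\varepsilon(S)$ which is the sublevel set of a $C^2$ function at a regular value.*

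*Proof* Choose $s>0$ with $2s<\min\{\varepsilon,r-r'\}$, and let $E:=\{d_S\ge r\}$. By [12, Propositions 3(d) and 7(a)], $d_E=r-d_S$ on $U_r(S)\setminus S$, and $\|\cdot\|^2-d_E^2$ is convex. Consider $w:=\max\{0,r^2-d_E^2\}/(2r)$. It equals $d_S-d_S^2/(2r)$ on $U_r(S)$ and $r/2$ elsewhere, and $w+\|\cdot\|^2/(2r)$ is convex. Put
$$f(x):=\inf_y\Big(w(y)+\frac{\|x-y\|^2}{2s}\Big).$$
Then $f-\|\cdot\|^2/(2s)$ is concave. Also, $f+\|\cdot\|^2/(2(r-s))$ is convex, because the quadratic form $\|x-y\|^2/s+\|x\|^2/(r-s)-\|y\|^2/r$ is nonnegative.

Since $\|x-y\|\ge|d_S(x)-d_S(y)|$, with equality along normal segments, the infimum reduces to one variable. We find $f=\vartheta(d_S)$, where
$$\vartheta(t)=\frac{t^2}{2s}\ \text{ on }[0,s],\qquad\vartheta(t)=\frac r2-\frac{(r-t)^2}{2(r-s)}\ \text{ on }[s,r],\qquad\vartheta(t)=\frac r2\ \text{ for }t\ge r.$$
In particular $\vartheta(s)=s/2$ and $\vartheta'(s)=1$.

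Let $\mu$ be the midpoint of $[-1/(r-s),1/s]$, and apply Theorem 1 with $Y=\mathbb R$ to $f-\mu\|\cdot\|^2/2$. For any $\eta>0$, this gives a $C^2$ function $g$ with $\|g-f\|_1\le\eta$ and $D^2g\ge-\big(\frac1{r-s}+\eta\big)I$. Let $S':=\{g\le s/2\}$. For small $\eta$ we have $S\subset S'\subset U_{2s}(S)$, and $\|\nabla g\|$ is uniformly as close to $1$ as we wish on $\{g=s/2\}$. For $x$ in this level set and $x'\in S'$,
$$\langle\nabla g(x),x'-x\rangle\le\frac12\Big(\frac1{r-s}+\eta\Big)\|x'-x\|^2 .$$
For small $\eta$, this gives (2) with the constant $r'$. □

**Remark 1** Theorems 2 and 4 also exclude approximants smoother than $C^2$ beyond the stated thresholds. We do not know whether $C^2$ can be replaced by $C^\infty$ in the general case of Theorems 1 and 3. Nonseparable spaces and the endpoint $r'=r/\sqrt2$ are not treated here.

## References

1. Cartan, H.: Sur les rétractions d'une variété. C. R. Acad. Sci. Paris Sér. I Math. **303**, 715 (1986)
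2. Colombo, G., Thibault, L.: Prox-regular sets and applications. In: Handbook of Nonconvex Analysis and Applications, pp. 99–182. Int. Press, Somerville (2010)
3. Correa, R., Salas, D., Thibault, L.: Smoothness of the metric projection onto nonconvex bodies in Hilbert spaces. J. Math. Anal. Appl. **457**, 1307–1332 (2018)
4. Dal Poz Kouřimská, H., Lieutier, A., Wintraecken, M.: A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. arXiv:2412.04899 (2024)
5. Deville, R., Fonf, V., Hájek, P.: Analytic and $C^k$ approximations of norms in separable Banach spaces. Studia Math. **120**, 61–74 (1996)
6. Federer, H.: Curvature measures. Trans. Amer. Math. Soc. **93**, 418–491 (1959)
7. Hájek, P., Johanis, M.: Smooth Analysis in Banach Spaces. De Gruyter, Berlin (2014)
8. Hájek, P., Talponen, J.: Smooth approximations of norms in separable Banach spaces. Q. J. Math. **65**, 957–969 (2014)
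9. Kurzweil, J.: On approximation in real Banach spaces. Studia Math. **14**, 214–231 (1954)
10. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
11. Moulis, N.: Approximation de fonctions différentiables sur certains espaces de Banach. Ann. Inst. Fourier **21**(4), 293–345 (1971)
12. Nacry, F., Thibault, L.: Distance function associated to a prox-regular set. Set-Valued Var. Anal. **30**, 731–750 (2022)
13. Nemirovskii, A.S., Semenov, S.M.: On polynomial approximation of functions on Hilbert space. Math. USSR-Sb. **21**, 255–277 (1973)
14. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Amer. Math. Soc. **352**, 5231–5249 (2000)
15. Poly, J.-B., Raby, G.: Fonction distance et singularités. Bull. Sci. Math. **108**, 187–195 (1984)
16. Salas, D.: Poly and Raby's theorem splits in infinite dimensions. arXiv:2610.06595 (2026)
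17. Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)
18. Wang, Z.: Whitney-type real-analytic approximation on Banach spaces I: the $C^0$ and $C^1$ cases. arXiv:2611.12181 (2026)
19. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. **8**, 135–152 (1973)
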